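\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\operatorname{\mathbf E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tR}{\widetilde R}

\title{One Coin Flip is Nearly Optimal for Pricing with\\ a Single Sample from a Regular Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller sees one sample from a buyer's unknown regular value distribution and then posts a price. Posting the sample earns half of the optimal revenue, and no deterministic rule guarantees more. Fu, Immorlica, Lucier and Strack (2015) discovered that a randomized rule guarantees $0.5+5\times10^{-9}$. Allouah, Bahamou and Besbes (2022) placed the best possible guarantee between $0.502$ and $0.511$.

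We prove that it lies between $0.507$ and $0.5092$. For the positive result, the seller posts $0.96$ times the sample with probability $0.9$, and $2.5$ times the sample otherwise. The impossibility result holds for all randomized pricing rules and uses the rescalings of one explicit distribution. One biased coin therefore obtains more than three quarters of the largest possible gain from randomization. The proofs are analytic, apart from a few evaluations of elementary functions. The exact optimum remains open.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Setting a price from one observation is the smallest instance of learning a mechanism from data. A buyer's value is drawn from a regular distribution that the seller does not know. The seller sees one independent sample from that distribution and makes a take-it-or-leave-it offer. The \emph{guarantee} of her pricing rule is the worst case, over regular distributions, of the ratio between her expected revenue and the revenue of the best price.

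\citet{DRY15} showed that posting the sample guarantees $1/2$, and \citet{HMR18} showed that this is optimal among deterministic rules. \citet{FILS15} then found that randomization helps. Their rule posts the sample with probability $1-10^{-6}$ and otherwise shades or inflates it, and they prove a guarantee of $0.5+5\times10^{-9}$. This raises the question of how much randomization is worth. Write $\alpha^*$ for the supremum of the guarantees of all randomized rules. The best bounds that we know of are due to \citet{ABB22}, who obtain $0.502\le\alpha^*\le0.511$ with computer assistance. These leave the gain $\alpha^*-1/2$ undetermined by a factor of more than five.

This paper improves both bounds. We show that
\[
0.507\ \le\ \alpha^*\ \le\ 0.5092 .
\]
The new interval is about a quarter as long as the old one, and it determines the gain within a factor of $4/3$.

The guarantee of $0.507$ (Theorem~\ref{thm:lower}) comes from a rule with two prices. Nine times out of ten it offers a $4\%$ discount on the sample, and otherwise it asks for $2.5$ times the sample. The rule belongs to the family defined by \citet{FILS15}, but it never posts the sample itself, so it cannot be analyzed as a perturbation of posting the sample.

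The main difficulty is the part of the distribution above the optimal price, which we call the \emph{tail}. If the tail is concentrated, a small discount wins many sales. If it is spread out, high prices are accepted more often, including inflated ones. The worst tail lies between these extremes, so one cannot restrict attention to triangular revenue curves. We use tangents to the revenue curve to bound the tail's contribution by an integral that involves only the curve and its slope. A single rational potential function then bounds this integral for all regular tails at once.

The same tradeoff guides the impossibility result (Theorem~\ref{thm:upper}). We attach a smooth tail to a linear piece of revenue curve, and choose the mass of the tail so that the best discount and the best markup earn almost the same revenue. When the scale of this distribution is unknown, no rule guarantees more than $0.5092$.

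\subsection*{Related Literature}

The closest work is that of \citet{ABB22}, who treat all strongly regular classes and also larger numbers of samples. They combine local bounds implied by regularity with dynamic programs that are evaluated numerically. Our potential function plays the role of a value function, but it has a closed form. Their $0.502$ is still the figure reported by \citet{TTW26}. Pricing from two samples is studied by \citet{BGMM18} and \citet{DZ20}. \citet{FHL21} and \citet{TTW26} let a buyer who knows the distribution act before seeing the sample; our impossibility result does not apply to such mechanisms. \citet{KLN26} compare sample-based prices with the mean value rather than with the optimal revenue.

Random markups in two-bidder auctions, the other subject of \citet{FILS15}, were developed further by \citet{AB20} and by \citet{HJL20,HJL25}. We borrow three ideas from this literature. The first, from \citeauthor{HJL20}, is to charge the harm that a non-triangular revenue curve does to a markup against the extra area under that curve. The second, from \citet{FILS15}, is to express the revenue of a shaded sample through marginal revenues. The third is the reduction to scale-invariant rules, versions of which appear in \citet{AB20}, \citet{ABB22} and \citet{HJL25}. We prove each in the form that we need.

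\section{Preliminaries}
\label{sec:prelim}

\paragraph{Pricing Rules}
The buyer's value and the sample $s$ are independent draws from a distribution $F$ on $[0,\infty)$, other than the point mass at zero. Let $S(p)$ be the probability that a draw is at least $p$. Let $\OPT=\sup_p pS(p)$, and let
\[
r(p)=pS(p)/\OPT\in[0,1]
\]
be the \emph{relative revenue} of the price $p$. A \emph{pricing rule} measurably assigns to each sample $s$ a random price $P(s)$. The price $\infty$ is allowed and earns nothing. The rule's \emph{ratio} on $F$ is $\E[r(P(s))]$, and its \emph{guarantee} is the infimum of its ratio over regular $F$. By \citet{Mye81}, a mechanism that is truthful and individually rational for every realization of the sample earns no more than a corresponding pricing rule.

\paragraph{Revenue Curves}
For a quantile $u\in(0,1]$ let $v(u)=\sup\{p:S(p)\ge u\}$. Then $S(p)\ge u$ if and only if $v(u)\ge p$, and $v(u)$ has distribution $F$ when $u$ is uniform. The \emph{revenue curve} is $R(u)=uv(u)$, and $F$ is \emph{regular} if $R$ is concave. For distributions with a density this is the usual condition that virtual values are nondecreasing \citep{BR89}. The definition also permits an atom at the top of the support.

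To prove a guarantee for our rule it is enough to consider bounded supports (Appendix~\ref{app:prelim}). Then $R$, extended by $R(0)=0$, is continuous and attains its maximum $\OPT$ at a \emph{monopoly quantile} $q\in(0,1]$. We choose units so that $v(q)=1$. Thus $\OPT=S(1)=q$ and $r(1)=1$.

\paragraph{Comparison with a Linear Revenue Curve}
For $u,b\in(0,1]$, regularity gives
\begin{equation}
S\bigl(b\,v(u)\bigr)\ \ge\ \frac{u}{u+(1-u)b}.
\label{eq:chord}
\end{equation}
This is trivial for $u=1$. Otherwise, call the right side $u'$. Concavity and $R(1)\ge0$ give $R(u')\ge R(u)\frac{1-u'}{1-u}=u'b\,v(u)$, which is \eqref{eq:chord}. Taking $u=q$, we get for $p\le1$
\begin{equation}
S(p)\ge S_0(p):=\frac{q}{q+(1-q)p},
\qquad
r(p)\ge r_0(p):=\frac{p}{q+(1-q)p}.
\label{eq:S0}
\end{equation}
For $q<1$, let $s_0$ be a random variable with survival function $S_0$ on all of $[0,\infty)$. Its revenue curve is the line $R_0(u)=q(1-u)/(1-q)$. For $\gamma>1$ put $d=1+(\gamma-1)q$. Integrating over the uniform variable $y=1-S_0(s_0)$ gives
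\begin{align}
T(\gamma,q):=\E\bigl[r_0(\gamma s_0)\mathbf 1\{\gamma s_0\le1\}\bigr]
&=\frac1{1-q}\int_0^{(1-q)/d}\frac{\gamma y}{1+(\gamma-1)y}\dd y \notag\\
&=\frac{\gamma}{\gamma-1}\left[\frac1d-\frac{\ln(\gamma/d)}{(\gamma-1)(1-q)}\right].
\label{eq:T}
\end{align}
This is half of the markup revenue that \citet{HJL25} compute for a triangular revenue curve.

\section{The Two-Price Rule}
\label{sec:lower}

\begin{definition}
On sample $s$, the \emph{two-price rule} posts $\frac{24}{25}s$ with probability $\frac9{10}$ and $\frac52s$ with probability $\frac1{10}$.
\end{definition}

\begin{theorem}
\label{thm:lower}
For every regular distribution, the two-price rule earns at least $0.507$ times the optimal revenue.
\end{theorem}

Throughout this section $F$ is regular, bounded and normalized as in Section~\ref{sec:prelim}. We write
\[
a=\frac{24}{25},\qquad \eta=\frac1a-1=\frac1{24},\qquad \gamma=\frac52,\qquad k=\frac{5(1-q)}{18(1+q)^2}.
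\]
The tail is described by $V(x)=v(qx)\ge1$ and $\tR(x)=xV(x)$ for $x\in(0,1]$. The curve $\tR$ is concave and nondecreasing, with $\tR(0)=0$ and $\tR(1)=1$. A \emph{tail sample} is $z=V(x)$ with $x$ uniform. For $p\ge1$ let $U(p)=S(p)/q=\Pr[z\ge p]$. By continuity of $V$ we have $r(p)=\tR(U(p))$ for $p\ge1$. In particular, $r$ is nonincreasing on $[1,\infty)$.

Our first lemma removes all dependence on the distribution below the monopoly price.

\begin{lemma}
\label{lem:reduce}
If $q<1$, the ratio of the two-price rule is at least
\[
\frac{32.4(1-q)}{73+2q}+0.1\,T(\gamma,q)-\frac{0.027q^2}{1+4q}
+0.9\,q\Bigl(\E[r(az)]+k\E[\ln z]\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\Delta=\sup_{0<p\le1}(S(p)-S_0(p))$. We first show that
\begin{equation}
\frac1q\int_q^1\bigl(R(u)-R_0(u)\bigr)\dd u\ \ge\ \frac\Delta2 .
\label{eq:area}
\end{equation}
Fix $p\in(0,1]$, and let $u=S(p)$ and $u_0=S_0(p)$, so that $q\le u_0\le u$. Then $R(u)\ge pu\ge pu_0=R_0(u_0)$, and hence $R(u)-R_0(u)\ge q(u-u_0)/(1-q)$. The function $R-R_0$ is concave and nonnegative on $[q,1]$, so its integral is at least $(1-q)/2$ times any of its values. This proves \eqref{eq:area}.

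\emph{The shaded price.} Samples with quantile at most $q$ contribute $q\E[r(az)]$ to $\E[r(as)]$. For a sample with quantile $u>q$, inequality \eqref{eq:chord} gives
\[
r\bigl(a\,v(u)\bigr)\ge\frac{R(u)}{q(1+\eta u)}
\ge\frac{1-u}{(1-q)(1+\eta u)}+\frac aq\bigl(R(u)-R_0(u)\bigr).
\]
The weight $(1-u)/(1-q)$ on $[q,1]$ has total mass $(1-q)/2$ and center of mass $(1+2q)/3$. By Jensen's inequality and \eqref{eq:area},
\begin{equation}
\E[r(as)]\ \ge\ \frac{36(1-q)}{73+2q}+\frac{a\Delta}2+q\E[r(az)].
\label{eq:shade}
\end{equation}

\emph{The inflated price.} Let $\bar r$ equal $r_0$ on $[0,1]$ and $r$ on $(1,\infty)$. Then $\bar r\le r$, and for each $\ell\in(0,1)$ the set $\{\bar r>\ell\}$ is an interval with endpoints $p_1<1\le p_2$. Let $\bar s$ have the continuous survival function $\bar S$ that equals $S_0(p)$ for $p\le1$ and $q/p$ for $p\ge1$. We have $S\ge\bar S$ on $[0,1]$ and $S\le\bar S+\Delta$ everywhere. Therefore
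\[
\Pr[p_1<\gamma s<p_2]\ \ge\ \bar S(p_1/\gamma)-\bar S(p_2/\gamma)-\Delta .
\]
Integrating over $\ell$ gives $\E[r(\gamma s)]\ge\E[\bar r(\gamma\bar s)]-\Delta$.

The density of $\gamma\bar s$ at $p$ is $q\,g(p)/p^2$, where
\[
g(p)=\frac{\gamma(1-q)}{(1-q+\gamma q/p)^2}\quad(p\le\gamma),
\qquad g(p)=\gamma\quad(p>\gamma).
\]
Hence $\E[\bar r(\gamma\bar s)]=T(\gamma,q)+q\int_1^\infty U(p)g(p)\dd p/p$. The function $g$ is nondecreasing, and $g(5/4)=9k$. Also $U\le1$ and $\int_1^\infty U(p)\dd p/p=\E[\ln z]$. It follows that
\[
\int_1^\infty U(p)g(p)\frac{\dd p}p\ \ge\ 9k\E[\ln z]-\int_1^{5/4}\bigl(g(5/4)-g(p)\bigr)\frac{\dd p}p .
\]
Integrating by parts, the last integral equals
\[
\int_1^{5/4}g'(p)\ln p\dd p
\ \le\ \frac{12.5\,q(1-q)}{(1+q)^3}\int_1^{5/4}\frac{\ln p}{p^2}\dd p
\ \le\ \frac{0.27q}{1+4q}.
\]
Here we used $\int_1^{5/4}p^{-2}\ln p\dd p=0.2-0.8\ln1.25<0.0216$ and $(1-q)(1+4q)\le(1+q)^3$. Thus
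\begin{equation}
\E[r(\gamma s)]\ \ge\ T(\gamma,q)+9kq\E[\ln z]-\frac{0.27q^2}{1+4q}-\Delta .
\label{eq:inflate}
\end{equation}
Add $0.9$ times \eqref{eq:shade} to $0.1$ times \eqref{eq:inflate}. The coefficient of $\Delta$ is $0.432-0.1>0$, so that term can be dropped.
\end{proof}

It remains to bound $\E[r(az)]+k\E[\ln z]$. The first term is large for a concentrated tail and the second for a dispersed one. The following inequality lets us trade one against the other.

\begin{lemma}
\label{lem:potential}
Let $w(\rho)=\rho\left(0.37-0.22\frac{k}{\rho+k}\right)$. For all $\rho>0$ and $t\in[0,1]$,
\[
\rho\,\frac{t(1-t)}{t+\eta}-kt\ \le\ w(\rho)+(1-t)\rho\,w'(\rho).
\]
\end{lemma}

The proof is algebraic and appears in Appendix~\ref{app:lower}. We apply it first to a shaded price that is not allowed to fall below the monopoly price.

\begin{lemma}
\label{lem:tail}
$\displaystyle \E[r(\max\{1,az\})]+k\E[\ln z]\ \ge\ 0.63+\frac{0.22k}{1+k}$.
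\end{lemma}

\begin{proof}
Wherever $\tR$ is differentiable, define $t=t(x)$ by $\tR'(x)=(1-t)V(x)$. Since $0\le\tR'(x)\le\tR(x)/x$, we have $t\in[0,1]$. Moreover $(\ln V)'=-t/x$ and $V(1)=1$, so exchanging the order of integration gives
\begin{equation}
\E[\ln z]=\int_0^1t(x)\dd x .
\label{eq:log}
\end{equation}

For every $p>0$ we have $1-r(\max\{1,p\})=\int_0^1\tR'(x)\mathbf 1\{V(x)<p\}\dd x$. Taking $p=az$ and averaging,
\[
1-\E[r(\max\{1,az\})]\ \le\ \int_0^1\tR'(x)\,U\bigl((1+\eta)V(x)\bigr)\dd x .
\]
Let $x'=U((1+\eta)V(x))$. The curve $\tR$ lies below its tangent at $x$, so
\[
(1+\eta)V(x)\,x'=\tR(x')\ \le\ \tR(x)+\tR'(x)(x'-x)=V(x)\bigl(tx+(1-t)x'\bigr).
\]
Hence $x'\le xt/(t+\eta)$. Combining this with \eqref{eq:log} and Lemma~\ref{lem:potential},
\begin{align*}
1-\E[r(\max\{1,az\})]-k\E[\ln z]
&\le\int_0^1\left[\tR\,\frac{t(1-t)}{t+\eta}-kt\right]\dd x\\
&\le\int_0^1\Bigl[w(\tR)+(1-t)\tR\,w'(\tR)\Bigr]\dd x .
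\end{align*}
Since $x\tR'=(1-t)\tR$, the last integrand is the derivative of the Lipschitz function $x\,w(\tR(x))$. The integral therefore equals $w(1)=0.37-0.22k/(1+k)$.
\end{proof}

Next we account for shaded prices that do fall below the monopoly price.

\begin{lemma}
\label{lem:cross}
$\displaystyle \E[r(az)]+k\E[\ln z]\ \ge\ 0.63+\frac{0.22k}{1+k}-\frac q{60}$.
\end{lemma}

\begin{proof}
By \eqref{eq:S0}, $r(p)\ge1-q(1/p-1)$ for $p\le1$. Since $z\ge1$, it follows that
\[
\E[r(az)]\ \ge\ \E[r(\max\{1,az\})]-qB,
\qquad\text{where } B=\E[(1+\eta-z)_+]\le\eta .
\]

Suppose first that $V(2/5)\ge1+\eta$. By concavity, $\tR(x)\ge x+\frac23\eta(1-x)$ on $[2/5,1]$. Therefore
\[
B\le\eta\int_{2/5}^1\left(\frac53-\frac2{3x}\right)\dd x
=\eta\left(1-\frac23\ln\frac52\right)<\frac1{60},
\]
and Lemma~\ref{lem:tail} gives the claim.

Suppose instead that $V(2/5)<1+\eta$. Then $r(\max\{1,aV(x)\})=1$ for $x\ge2/5$. For $x<2/5$ the same quantity is at least $(1+\eta)x$: it equals $1$ if $V(x)<1+\eta$, and otherwise it is at least $r(V(x))\ge xV(x)$. Thus
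\[
\E[r(az)]\ \ge\ 0.6+0.08(1+\eta)-\frac q{24}\ \ge\ 0.63+0.05(1-q)-\frac q{60}.
\]
This suffices, because $\E[\ln z]\ge0$ and
\[
\frac{0.22k}{1+k}=\frac{1.1(1-q)}{23+31q+18q^2}\le0.05(1-q).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $q=1$, then $s$ is a tail sample and $k=0$. Lemma~\ref{lem:cross} shows that the ratio is at least $0.9(0.63-1/60)>0.55$. If $q<1$, Lemmas~\ref{lem:reduce} and~\ref{lem:cross} show that it is at least $C(q)+K(q)$, where
\begin{align*}
C(q)&=\frac{32.4(1-q)}{73+2q}+0.1\,T(\gamma,q),\\
K(q)&=0.567q+\frac{0.99\,q(1-q)}{23+31q+18q^2}-0.015q^2-\frac{0.027q^2}{1+4q}.
\end{align*}
The function $C$ is convex and $K$ is concave (Appendix~\ref{app:lower}). Differentiating the integral in \eqref{eq:T} gives
\[
C'(q)=-\frac{2430}{(73+2q)^2}+0.1\left[\frac{T(\gamma,q)}{1-q}-\frac{2.5}{(1+1.5q)^2}\right].
\]
In each row of the table below, $L$ is the tangent to $C$ at $q_0$, with its intercept and slope rounded down. Thus $L\le C$. The values of $L+K$ are also rounded down.
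\begin{center}
\begin{tabular}{ccccc}
\hline
interval & $q_0$ & $L(q)$ & $L+K$ at left end & $L+K$ at right end\\
\hline
$[0,\,0.06]$ & $0.04$ & $0.50822-0.61716q$ & $0.50822$ & $0.50731$\\
$[0.06,\,0.13]$ & $0.10$ & $0.50622-0.58804q$ & $0.50706$ & $0.50702$\\
$[0.13,\,0.3]$ & $0.16$ & $0.50325-0.56502q$ & $0.50704$ & $0.50751$\\
$[0.3,\,1]$ & $1/3$ & $0.49249-0.51994q$ & $0.51028$ & $0.51915$\\
\hline
\end{tabular}
\end{center}
Since $L+K$ is concave, its minimum on each interval is at an endpoint. Hence $C+K\ge0.507$ on $(0,1)$.
\end{proof}

\section{A Limit for All Randomized Rules}
\label{sec:upper}

We now show that no rule does much better.

\begin{definition}
Let $q=0.1151$. The \emph{hard distribution} is supported on $[0,2]$ and has survival function
\[
S(p)=\frac{q}{q+(1-q)p}\quad(0\le p\le1),
\qquad
S(p)=q\left(\frac2p-1\right)^2\quad(1\le p\le2).
\]
\end{definition}

This distribution has a density, which equals $4q(2-p)/p^3$ on $(1,2)$. Its virtual value is $-q/(1-q)$ on $(0,1)$ and $p(2+p)/4$ on $(1,2)$, so it is regular and its optimal price is $1$. Its relative revenue $r(p)$ is $r_0(p)$ on $[0,1]$, is $(2-p)^2/p$ on $[1,2]$, and is zero beyond $2$.

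\begin{theorem}
\label{thm:upper}
For every randomized pricing rule, the infimum of its ratio over the rescalings of the hard distribution is at most $0.5092$. In particular, $\alpha^*\le0.5092$.
\end{theorem}

The two theorems also apply to the smallest digital goods auction.

\begin{corollary}
Suppose that two identical items are sold to two unit-demand bidders with i.i.d.\ regular values. The best fraction of the optimal revenue that a prior-independent, dominant strategy incentive compatible and ex post individually rational auction can guarantee is $\alpha^*\in[0.507,0.5092]$.
\end{corollary}

\begin{proof}
The optimal revenue is $2\,\OPT$. A pricing rule gives an auction with the same ratio, by using each bid as the other bidder's sample. Conversely, an auction earns from each bidder at most what some pricing rule earns with the other bid as its sample. The equal mixture of these two rules has at least the auction's ratio.
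\end{proof}

For the rest of the section, $s$ and $r$ refer to the hard distribution, and $G(\gamma)=\E[r(\gamma s)]$ for $\gamma\in[0,\infty]$. We first reduce arbitrary rules to fixed multipliers $\gamma$, and then treat discounts and markups in turn.

\begin{lemma}
\label{lem:scale}
If a rule has ratio at least $\alpha$ on every rescaling of the hard distribution, then $\alpha\le\sup_\gamma G(\gamma)$.
\end{lemma}

\begin{proof}
Let $\Gamma(y)=P(e^y)/e^y$ be the random multiplier used on the sample $e^y$. Define $h(y,s)=\E[r(s\Gamma(y))]\in[0,1]$, with the expectation over the rule's randomness only. The ratio at scale $e^\tau$ is $\E_s[h(\tau+\ln s,s)]$. Shifting an interval of integration by $\ln s$ changes the integral of a $[0,1]$-valued function by at most $|\ln s|$. So for every $M>0$,
\[
2M\alpha\ \le\ \E_s\int_{-M}^Mh(\tau+\ln s,s)\dd\tau
\ \le\ \int_{-M}^M\E[G(\Gamma(y))]\dd y+\E|\ln s| .
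\]
The hard distribution has bounded density and bounded support, so $\E|\ln s|<\infty$. Divide by $2M$ and let $M\to\infty$.
\end{proof}

We will twice bound a concave function $f$ using three of its values. Suppose that $x_1<x_2<x_3$ and $f(x_2)\ge f(x_1),f(x_3)$. Let $\lambda\ge1$ be the ratio of the longer of the two gaps to the shorter. Extending the two chords through $x_2$ shows that
\begin{equation}
\sup f\ \le\ f(x_2)+\lambda\bigl(f(x_2)-\min\{f(x_1),f(x_3)\}\bigr).
\label{eq:three}
\end{equation}
The values given below to seven decimals have error less than $10^{-6}$.

\begin{lemma}
\label{lem:discount}
$G(\gamma)\le0.5092$ for all $\gamma\le1$.
\end{lemma}

\begin{proof}
Since $s\le2$ and $r$ increases on $[0,1]$, the function $G$ increases on $[0,1/2]$. So let $\gamma\in[1/2,1]$. Samples below $1$ contribute
\[
I(\gamma)=\frac1{1-q}\int_0^{1-q}\frac{\gamma y}{1-(1-\gamma)y}\dd y
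=\gamma(1-q)\sum_{j\ge0}\frac{\bigl((1-\gamma)(1-q)\bigr)^j}{j+2}.
\]
This is concave in $\gamma$, because $r$ is concave on $[0,1]$. By direct integration (Appendix~\ref{app:upper}), samples above $1$ contribute at most $qJ(\gamma)-2q^2(1-\gamma)^2$, where
\begin{equation}
J(\gamma)=-\frac43\gamma^2+8\gamma-4+\frac2{3\gamma}-4\gamma\ln(2\gamma).
\label{eq:J}
\end{equation}
We have $J''(\gamma)=4(1-3\gamma^2-2\gamma^3)/(3\gamma^3)\le0$ for $\gamma\ge1/2$. Thus $G$ is bounded on $[1/2,1]$ by the concave function $\Phi(\gamma)=I(\gamma)+qJ(\gamma)-2q^2(1-\gamma)^2$. Evaluating it,
\[
\Phi(0.925)\approx0.5091731,\qquad
\Phi(0.93)\approx0.5091776,\qquad
\Phi(0.935)\approx0.5091606 .
\]
By \eqref{eq:three} with $\lambda=1$, $\sup\Phi<0.5092$.
\end{proof}

\begin{lemma}
\label{lem:markup}
$G(\gamma)\le0.5092$ for all $\gamma\ge1$.
\end{lemma}

\begin{proof}
Write $G=G_0+G_1$, where $G_0(\gamma)=\E[r(\gamma s_0)]$ and $s_0$ is as in Section~\ref{sec:prelim}. The variable $\gamma s_0$ has density $m/(m+p)^2$, with $m=\gamma q/(1-q)$. For $\gamma>1$, partial fractions (Appendix~\ref{app:upper}) give
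\begin{equation}
G_0(\gamma)=T(\gamma,q)+\frac{4\ln2}m+\left(m-\frac4m\right)\ln\frac{m+2}{m+1}-\frac{m+2}{m+1}.
\label{eq:G0}
\end{equation}

As a function of $\ln m$, $G_0$ is the convolution of $y\mapsto r(e^y)$ with the logistic density $\kappa(y)=e^y/(1+e^y)^2$, which is log-concave. The first factor is log-concave too. Indeed, its logarithmic derivative at $p=e^y$ is $q/(q+(1-q)p)$ for $p<1$ and $-1-2p/(2-p)$ for $1<p<2$, and this is decreasing. A convolution of log-concave functions is log-concave \citep{Pre73}, so $\ln G_0$ is concave in $\ln\gamma$. From \eqref{eq:G0},
\[
G_0(2.4)\approx0.5091721,\qquad
G_0(2.425)\approx0.5091788,\qquad
G_0(2.45)\approx0.5091705 .
\]
Applying \eqref{eq:three} to $\ln G_0$, with $\lambda<1.02$, gives $\sup G_0<0.5092$.

For $\gamma\ge1$, integration by parts gives
\[
G_1(\gamma)=\int_1^\infty\bigl(S_0(p)-S(p)\bigr)\left(\frac4{\gamma p}-\gamma p\right)_+\frac{\dd p}p .
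\]
This vanishes for $\gamma\ge2$, which proves the lemma in that range.

Now consider $\gamma\in[1,2]$. We have $S_0(p)\ge q/p\ge S(p)$ for $p\ge1$, and $(4e^{-y}-e^y)_+$ is convex in $y$. Hence $G_1(e^y)$ is convex for $y\ge0$. Also $\kappa''=\kappa(1-6\kappa)\ge-\kappa/2$, so the second derivative of $G_0(e^y)$ is at least $-\frac12\sup G_0>-0.26$. Therefore $G(e^y)+0.13y^2$ is convex for $y\ge0$.

We bound $G$ at three points. First, $G(1)=(1-q)/2+qJ(1)<0.507$. Second, $G(2)=G_0(2)<0.5068$. Third, on $(1,2)$ the density of $s$ is at most $4q/p^2$ and that of $s_0$ is at least $q(1-q)/p^2$, so
\[
G(1.4)\ \le\ G_0(1.4)+1.4\,q(3+q)\int_{1.4}^2\frac{(2-p)^2}{p^3}\dd p
\ <\ 0.4903+0.0101\ <\ 0.501 .
\]
Both $[0,\ln1.4]$ and $[\ln1.4,\ln2]$ have length less than $0.36$, and $0.13\cdot0.36^2<0.017$. Take a point $y$ in either interval, a fraction $\theta$ of the way from the outer endpoint to $\ln1.4$. Convexity gives
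\[
G(e^y)\ \le\ 0.507-0.006\,\theta+0.017\,\theta(1-\theta)\ <\ 0.509 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemmas~\ref{lem:discount} and~\ref{lem:markup} give $\sup_\gamma G(\gamma)\le0.5092$. Now apply Lemma~\ref{lem:scale}.
\end{proof}

\begin{remark}
A gap of $0.0022$ remains, and we do not know whether an optimal rule uses only two multipliers. One source of loss in Theorem~\ref{thm:lower} is the tangent bound in Lemma~\ref{lem:tail}. It is exact where the revenue curve is linear, whereas the curve of the hard distribution is strictly concave throughout its tail.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Allouah et~al.(2022)]{ABB22}
Allouah, A., Bahamou, A., and Besbes, O. (2022). Pricing with samples. \emph{Operations Research}, 70(2).

\bibitem[Allouah and Besbes(2020)]{AB20}
Allouah, A. and Besbes, O. (2020). Prior-independent optimal auctions. \emph{Management Science}, 66(10):4417--4432.

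\bibitem[Babaioff et~al.(2018)]{BGMM18}
Babaioff, M., Gonczarowski, Y.~A., Mansour, Y., and Moran, S. (2018). Are two (samples) really better than one? In \emph{ACM Conference on Economics and Computation}.

\bibitem[Bulow and Roberts(1989)]{BR89}
Bulow, J. and Roberts, J. (1989). The simple economics of optimal auctions. \emph{Journal of Political Economy}, 97(5):1060--1090.

\bibitem[Daskalakis and Zampetakis(2020)]{DZ20}
Daskalakis, C. and Zampetakis, M. (2020). More revenue from two samples via factor revealing SDPs. In \emph{ACM Conference on Economics and Computation}.

\bibitem[Dhangwatnotai et~al.(2015)]{DRY15}
Dhangwatnotai, P., Roughgarden, T., and Yan, Q. (2015). Revenue maximization with a single sample. \emph{Games and Economic Behavior}, 91:318--333.

\bibitem[Feng et~al.(2021)]{FHL21}
Feng, Y., Hartline, J.~D., and Li, Y. (2021). Revelation gap for pricing from samples. arXiv:2102.13496.

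\bibitem[Fu et~al.(2015)]{FILS15}
Fu, H., Immorlica, N., Lucier, B., and Strack, P. (2015). Randomization beats second price as a prior-independent auction. arXiv:1507.08042.

\bibitem[Hartline et~al.(2020)]{HJL20}
Hartline, J., Johnsen, A., and Li, Y. (2020). Benchmark design and prior-independent optimization. In \emph{IEEE Symposium on Foundations of Computer Science}.

\bibitem[Hartline et~al.(2025)]{HJL25}
Hartline, J., Johnsen, A., and Li, Y. (2025). Scale-robust auctions. arXiv:2510.21231, revised version.

\bibitem[Huang et~al.(2018)]{HMR18}
Huang, Z., Mansour, Y., and Roughgarden, T. (2018). Making the most of your samples. \emph{SIAM Journal on Computing}, 47(3):651--674.

\bibitem[Kleer et~al.(2026)]{KLN26}
Kleer, P., van Leeuwaarden, J., and Noordenbos, D. (2026). Personalised versus posted pricing from samples. arXiv:2609.28181.

\bibitem[Myerson(1981)]{Mye81}
Myerson, R. (1981). Optimal auction design. \emph{Mathematics of Operations Research}, 6(1):58--73.

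\bibitem[Pr\'ekopa(1973)]{Pre73}
Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum}, 34:335--343.

\bibitem[Tang et~al.(2026)]{TTW26}
Tang, Z.~G., Tao, Y., and Wang, S. (2026). Pricing with an informed buyer. arXiv:2602.18038.

\end{thebibliography}

\appendix

\section{Missing Argument from Section~\ref{sec:prelim}}
\label{app:prelim}

Let $F$ be regular. A nonnegative concave function on $(0,1]$ is bounded, so $\OPT<\infty$. Truncating values at $M$ gives the revenue curve $\min\{R(u),Mu\}$, which is concave. Truncation does not change the revenue of any price up to $M$, so the optimal revenue converges to $\OPT$ as $M\to\infty$. Couple the truncated sample with the original one as $\min\{s,M\}$. When $s\le2M/5$, the two-price rule earns the same under both distributions. Its expected revenues therefore differ by at most $\OPT\cdot S(2M/5)$, which tends to zero. A guarantee for bounded regular distributions thus extends to $F$.

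\section{Missing Proofs from Section~\ref{sec:lower}}
\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Let $\theta=k/(\rho+k)\in[0,1)$. Then $w'(\rho)=0.37-0.22\theta^2$. Define
\begin{align*}
A&=\frac{w(\rho)}\rho+w'(\rho)=0.74-0.22\theta-0.22\theta^2,\\
N&=1+\frac k\rho-w'(\rho)=0.63+\frac\theta{1-\theta}+0.22\theta^2 .
\end{align*}
After dividing by $\rho$ and using $\eta=1/24$, the claim becomes
\begin{equation}
\frac{25t}{1+24t}-Nt\ \le\ A .
\label{eq:claim}
\end{equation}
Note that $A\ge0.3$, so \eqref{eq:claim} is clear if $N\ge25$. In general, with $\xi=1+24t$, the left side equals
\[
\frac{25+N-25/\xi-N\xi}{24}\ \le\ \frac{(5-\sqrt N)^2}{24}.
\]
If $\theta\ge5/6$ and $N<25$, then $N\ge5.63$, so $(5-\sqrt N)^2<7<24A$.

Now let $\theta\le5/6$. We need $10\sqrt N\ge25+N-24A$, so it suffices to show that the following polynomial is nonnegative:
\begin{align*}
H(\theta)&=(1-\theta)^2\bigl[100N-(25+N-24A)^2\bigr]\\
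&=(1-\theta)(63+37\theta+22\theta^2-22\theta^3)-(7.87-1.59\theta+0.22\theta^2-5.5\theta^3)^2\\
&=1.0631-0.9734\theta-20.9909\theta^2+43.2696\theta^3+4.4616\theta^4+2.42\theta^5-30.25\theta^6 .
\end{align*}
Let $Q(\theta)=0.86+4.72\theta-0.46\theta^2-2\theta^3-3.4\theta^4$. Then
\[
(1-3\theta)^2Q(\theta)=0.86-0.44\theta-21.04\theta^2+43.24\theta^3+4.46\theta^4+2.4\theta^5-30.6\theta^6 .
\]
Comparing coefficients gives $H(\theta)\ge(1-3\theta)^2Q(\theta)+0.2031-0.5334\theta$. The polynomial $Q$ is concave on $[0,5/6]$, with $Q(0)=0.86$ and $Q(5/6)>1.6$. So $Q\ge0.86$ there, and
\[
H(\theta)\ \ge\ 1.0631-5.6934\theta+7.74\theta^2 .
\]
This quadratic is positive, since $5.6934^2<32.5<4\cdot1.0631\cdot7.74$.
\end{proof}

\begin{proof}[Proof that $C$ is convex and $K$ is concave]
Substituting $y=x(1-q)/d$ in \eqref{eq:T} gives
\[
T(5/2,q)=\int_0^1\frac{2.5\,x\,(1-q)}{(1+1.5q)\bigl(1+1.5x+1.5q(1-x)\bigr)}\dd x .
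\]
For fixed $x$, the integrand is a product of nonnegative, nonincreasing, convex functions of $q$, so it is convex. The same holds for $(1-q)/(73+2q)$. Hence $C$ is convex.

For $K$, the functions $q^2$ and $q^2/(1+4q)$ are convex, and on $[0,1]$
\[
\frac{\mathrm d^2}{\mathrm dq^2}\,\frac{q(1-q)}{23+31q+18q^2}
=-\frac{36\,(69+69q-69q^2-49q^3)}{(23+31q+18q^2)^3}<0 .\qedhere
\]
\end{proof}

\section{Missing Proofs from Section~\ref{sec:upper}}
\label{app:upper}

\begin{proof}[The contribution of samples above $1$ in Lemma~\ref{lem:discount}]
Conditional on $s\ge1$, the variable $y=2/s-1$ has density $2y$ on $[0,1]$. The price is $p=2\gamma/(1+y)$, which is at least $1$ exactly when $y\le2\gamma-1$. If prices below $1$ earned relative revenue $1$, the conditional ratio would be
\[
1-(2\gamma-1)^2+\int_0^{2\gamma-1}2y\left(\frac{2(1+y)}\gamma-4+\frac{2\gamma}{1+y}\right)\dd y=J(\gamma).
\]
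A price $p\in[\gamma,1]$ falls short of this by
\[
1-r(p)=\frac{q(1/p-1)}{1+q(1/p-1)}\ \ge\ \frac{q\gamma}{\gamma+q(1-\gamma)}\left(\frac1p-1\right).
\]
The conditional expected shortfall is therefore at least
\[
\frac{q\gamma}{\gamma+q(1-\gamma)}\int_{2\gamma-1}^12y\left(\frac{1+y}{2\gamma}-1\right)\dd y
=\frac{2q(1-\gamma)^2(1+2\gamma)}{3\bigl(\gamma+q(1-\gamma)\bigr)}
\ \ge\ 2q(1-\gamma)^2,
\]
where the last step uses $q\le1/3$. Multiplying by $\Pr[s\ge1]=q$ gives the stated bound.
\end{proof}

\begin{proof}[Proof of \eqref{eq:G0}]
Prices up to $1$ contribute $T(\gamma,q)$ by definition. Prices in $[1,2]$ contribute the integral over $[1,2]$ of
\[
\frac{(2-p)^2}p\cdot\frac m{(m+p)^2}
=\frac4{mp}+\frac{m-4/m}{m+p}-\frac{(m+2)^2}{(m+p)^2},
\]
which gives the remaining three terms.
\end{proof}

\end{document}
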